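\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}

\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Hs}{\mathcal{H}}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\vrad}{vrad}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\title{Query Complexity of Randomized Block-Directional Descent Methods\\ for Convex Minimization in Arbitrary Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many scalar queries (exact function values or directional derivatives) are needed to minimize a convex function of $N$ variables that is smooth in an arbitrary norm, or block by block in arbitrary block norms. Only queries are counted, and $N$ of them are called a pass. We give a randomized method with expected error at most $32\|x_0-x^*\|_L^2/t^2$ after $t$ passes, whatever the block norms are. In this generality the rate of Richt\'arik and Tak\'a\v{c} is $O(1/t)$, and in the maximum norm methods based on full gradients cannot do essentially better. If the function is $L$-smooth in a single norm, any known convex regularizer may be added, and $O(\log(2N)\sqrt{LR^2/\epsilon})$ passes suffice for a minimizer at distance at most $R$.

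We then determine the best possible constant in the smooth case. If a minimizer lies in a known symmetric convex body, then $O(\W/\sqrt\epsilon)$ queries suffice, where $\W$ is the least Gaussian width of the body over a family of bases determined by the norm. For every norm and every body, no randomized method improves on this by more than a factor $O(\log^{5/2}(2N))$, provided that $N\ge LR^2/\epsilon$ and one pass is granted for free. For $\ell_p$ norms and other irreducibly symmetric geometries the restriction on $\epsilon$ is unnecessary, once the bound is capped at $N^2$ and a further factor $\log(LR^2/\epsilon)$ is allowed.
\end{abstract}

\section{Introduction}

This paper asks how much information is needed to solve a smooth convex minimization problem with the following two features.
\begin{enumerate}
\item \textbf{Size of a Query.} Information arrives one number at a time, so that a gradient in $\R^N$ costs as much as $N$ directional derivatives.
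\begin{itemize}
\item \textbf{Simulation.} Derivatives may be available only through finite differences or forward differentiation.
\item \textbf{Bandwidth.} The objective may be held by a remote party that is charged for each number it returns.
\end{itemize}
\item \textbf{Geometry of Data.} What is known about the problem is not expressed in a Euclidean norm.
\begin{itemize}
\item \textbf{Smoothness.} The gradient may be Lipschitz in the maximum norm, in the spectral norm, or in a different norm on each block of variables.
\item \textbf{Location.} A solution may be known to lie in a box, an $\ell_1$ ball or some other convex set.
\end{itemize}
\end{enumerate}
The two features interact. We will see that a method which moves after every number can reach a rate that is unavailable to methods which wait for a whole gradient.

\subsection{Block Coordinate Descent in General Norms}

\paragraph{Choice of norm.} Nesterov \cite{Nes12} and Richt\'arik and Tak\'a\v{c} \cite{RT} analyze randomized block coordinate descent for smooth functions with an arbitrary norm on each block. Their complexity bounds are of order $1/\epsilon$. Accelerated coordinate methods \cite{Nes12,LS,QR,AQRY,NSt} reach $1/\sqrt\epsilon$, but work with Euclidean blocks. There is a reason for this already in the case of one block. Guzm\'an and Nemirovski \cite{GN} proved that minimizing an $\ell_\infty$-smooth function over a cube of large dimension takes $LR^2/\epsilon$ gradients, up to a logarithm; see \cite{DG} for randomized methods and \cite{dAGJ} for upper bounds in general norms. Sidford and Tian \cite{ST} used coordinate methods to pass this barrier for the structured problem of $\ell_\infty$ regression. We know of no such result for general smooth convex functions.

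\paragraph{Choice of probabilities.} The bound of \cite{RT} is proportional to $\mathcal R^2_{LP^{-1}}/\epsilon$, where $\mathcal R_{LP^{-1}}$ is the radius of the initial level set in a norm built from the Lipschitz constants and the sampling probabilities. Its authors suggest tuning the probabilities to make this radius small. This leads to a broader question. Given the norms and a set that contains a solution, what is the best sampling, and what complexity does it achieve? Our answer keeps the idea of minimizing over the sampling, and replaces the radius by the Gaussian width.

\subsection{Problem Description and Our Contribution}

\paragraph{The problem.} We consider
\begin{equation}\label{eq:P}
\min_{x\in\R^N}F(x)=f(x)+\Psi(x),
\end{equation}
where $f$ is convex and smooth on $\R^N$, and $\Psi$ is a proper closed convex function known to the method. Outside Section~\ref{sec:comp} we have $\Psi\equiv0$. A \emph{query} returns either $f(x)$ or $\ve{\nabla f(x)}{v}$, for $x$ and $v$ of our choice. A \emph{pass} is $N$ queries.

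\paragraph{Query complexity results.} For Euclidean smoothness, Nesterov and Spokoiny \cite{NSp} gave an accelerated method along Gaussian directions that uses $O(N\sqrt{LR^2/\epsilon})$ queries. Dvurechensky, Gorbunov and Gasnikov \cite{DGG} reduced the power of $N$ when the distance $R$ is measured in $\ell_p$ with $p<2$. Yue, Yang, Fang and Lin \cite{YYFL} obtained bounds in terms of traces of powers of the Hessian. Lower bounds for coordinate methods under span assumptions appear in \cite{LS,LZ}. Dorn et al.\ \cite{Dorn} prove lower bounds for gradient-free methods and carry them to other norms by pulling back a hard instance through a linear map. We use the same kind of pullback. The new point is that one such map always matches the algorithm.

\paragraph{Contribution.} Table~\ref{T:0} lists the results. There the Lipschitz constant is absorbed in the norm, $K$ is a known symmetric convex body containing a minimizer, $R$ is its radius and $\kappa=R^2/\epsilon\ge1$. The width $\W$ is defined in \eqref{eq:W}, and $\|x\|_L^2=\sum_iL_i\|x^{(i)}\|_{(i)}^2$.

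\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l|l|l|}
\hline
Result & Setting & Queries (success probability $2/3$)\\
\hline\hline
Theorem~\ref{thm:john} & smooth, arbitrary block norms & $O(1+N\|x_0-x^*\|_L/\sqrt\epsilon)$\\
Theorem~\ref{thm:width} & smooth, any norm and any $K$ & $O(\W/\sqrt\epsilon)$\\
Theorem~\ref{thm:comp} & composite, any single norm, any $\Psi$ & $O(N\log(2N)\sqrt\kappa)$\\
Corollary~\ref{cor:main} & smooth, any norm and any $K$, $\kappa\le N$ & at least $c\,\W/(\sqrt\epsilon\log^{5/2}(2N))-N$\\
\hline
\end{tabular}
\caption{Upper and lower bounds proved below.}\label{T:0}
\end{table}

Compared with \cite{RT}, the main differences are these.
\begin{enumerate}
\item \textbf{Acceleration in every norm.} Under the assumptions of \cite[Section 4]{RT}, the number of passes drops from order $1/\epsilon$ to order $1/\sqrt\epsilon$. The constant does not depend on the norms.
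\item \textbf{The optimal constant.} For every norm and every $K$, the best constant in a bound of the form $\mathrm{const}/\sqrt\epsilon$ is $\W$, up to a factor $O(\log^{5/2}(2N))$. The lower bound covers all randomized methods, with no span assumption.
\item \textbf{Optimal probabilities.} If $K$ is a product over the blocks, then $\W^{2/3}$ is exactly additive. The rate $\W/\sqrt\epsilon$ is then attained by sampling one block at a time with probabilities proportional to $\W_i^{2/3}$.
\item \textbf{Composite functions in general norms.} Acceleration survives the addition of any convex $\Psi$, separable or not, when $f$ is smooth in a single norm.
\end{enumerate}

These are statements about information, in exact arithmetic. If a block gradient costs no more than one directional derivative, they give no saving. The method of Theorem~\ref{thm:john} uses only linear algebra once its bases are fixed, but the other methods also evaluate Gaussian integrals of known functions. We do not determine the complexity below one pass, nor at high accuracy in geometries without symmetry.

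\paragraph{Contents.} Section~\ref{sec:prelim} gives the assumptions, the algorithm and a lemma on Gaussian steps. Sections~\ref{sec:smooth} and~\ref{sec:comp} treat smooth and composite functions. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:compare} evaluates $\W$ for classical norms.

\section{Assumptions and the Algorithm}\label{sec:prelim}

Throughout, $x_0=0$, $|\cdot|$ is the Euclidean norm, and $\gamma$ is a standard Gaussian vector of the appropriate dimension. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A \emph{body} is a compact convex set with nonempty interior that is symmetric about the origin. A body $K$ has a gauge $\|\cdot\|_K$, a support function $h_K$ and a Gaussian width $w(K)=\E h_K(\gamma)$. By Jensen's inequality,
\begin{equation}\label{eq:mono}
AA^T\preceq A'A'^T\quad\Longrightarrow\quad \E\psi(A\gamma)\le\E\psi(A'\gamma)\quad\text{for every convex }\psi .
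\end{equation}

\paragraph{Block structure.} As in \cite{RT}, we write $x=\sum_{i=1}^nU_ix^{(i)}$, where $x^{(i)}\in\R^{N_i}$, $\sum_iN_i=N$, and $U_i$ embeds block $i$. Each block carries an arbitrary norm $\|\cdot\|_{(i)}$, and $\nabla_if=U_i^T\nabla f$. The case $n=1$ is allowed.

\paragraph{Smoothness of $f$.} We assume that $f$ is convex and differentiable, and that for all $x$, $t$ and $i$,
\begin{equation}\label{eq:block}
f(x+U_it)\le f(x)+\ve{\nabla_if(x)}{t}+\tfrac{L_i}{2}\|t\|_{(i)}^2 .
\end{equation}
With $\|x\|=\sum_i\sqrt{L_i}\|x^{(i)}\|_{(i)}$, this is equivalent to
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\ve{\nabla f(x)}{y-x}+\tfrac12\|y-x\|^2 .
\end{equation}
Indeed, after mollification both conditions are bounds on the Hessian $H$, and $v\mapsto\ve{Hv}{v}^{1/2}$ satisfies the triangle inequality. Any norm can occur in \eqref{eq:smooth}.

\paragraph{Admissible bases.} For a norm $\|\cdot\|$ let
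\[
\Hs=\{H\succeq0:\ \ve{Hv}{v}\le\|v\|^2\text{ for all }v\}.
\]
An invertible matrix $B$ is \emph{admissible} if $\tr(B^THB)\le1$ for all $H\in\Hs$. This holds whenever $BB^T=\E\xi\xi^T$ for a random vector with $\E\|\xi\|^2\le1$. For a body $K$ define
\begin{equation}\label{eq:W}
\W=\min\{w(B^{-1}K):\ B\text{ admissible}\},\qquad R=\max_{x\in K}\|x\|.
\end{equation}
The minimum exists, since both $B$ and $B^{-1}$ stay bounded along a minimizing sequence. Testing admissibility on matrices of rank one gives $\|x\|\le|B^{-1}x|$, and hence $R\le\sqrt{\pi/2}\,\W$. A basis $B_i$ for block $i$ is called admissible if it is admissible for the norm $\sqrt{L_i}\|\cdot\|_{(i)}$.

\begin{example}
Let all blocks be single coordinates, $L=\Diag(L_i)$ and $P=\Diag(p_i)$ for a positive probability vector $p$. Then $B=(PL^{-1})^{1/2}$ is admissible, and $|B^{-1}x|$ is the norm $\|x\|_{LP^{-1}}$ of \cite{RT}. Thus their bound involves the Euclidean radius of a set of the form $B^{-1}K$, while \eqref{eq:W} involves its Gaussian width.
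\end{example}

We write $\Comp(\epsilon)$ for the least $q$ such that some randomized method, which never makes more than $q$ queries, returns $x$ with $f(x)-f^*\le\epsilon$ with probability at least $2/3$, for every convex $f$ that satisfies \eqref{eq:smooth} and has a minimizer in $K$.

\paragraph{The algorithm.} Algorithm~\ref{alg} is a linear coupling \cite{AO} of a descent step and a dual averaging step. It takes probabilities $p_i>0$, invertible matrices $B_i$ and differentiable convex potentials $\Phi_i:\R^{N_i}\to\R$. Each iteration makes one query, along a direction that lies in one block.

\begin{algorithm}[ht]
\caption{Randomized Block-Directional Descent}\label{alg}
\begin{algorithmic}
\STATE $y_0=0$, $\theta_0=0$
\FOR{$k=0,1,2,\dots$}
\STATE $z_k=\sum_iU_iB_i\nabla\Phi_i(\theta_k^{(i)})$, \quad $x_{k+1}=\frac{k}{k+2}y_k+\frac{2}{k+2}z_k$
\STATE Draw block $i$ with probability $p_i$, and a standard Gaussian $\gamma\in\R^{N_i}$
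\STATE Query $\beta=\ve{\nabla_if(x_{k+1})}{B_i\gamma}$
\STATE $y_{k+1}=x_{k+1}-\frac{\beta}{4}U_iB_i\gamma$, \quad $\theta_{k+1}=\theta_k-\frac{(k+1)\beta}{p_i}U_i\gamma$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{A technical result.} A finite convex function $\psi$ is \emph{$\tau$-smooth on average} if
\begin{equation}\label{eq:avg}
\E\psi(x+t\gamma)\le\psi(x)+\tfrac\tau2t^2\qquad\text{for all $x$ and all }t\in\R .
\end{equation}
The constants $\tau$ add when such functions are added. By the heat equation, \eqref{eq:avg} holds for every $C^2$ convex function with $\tr\nabla^2\psi\le\tau$. The next lemma controls both steps of the algorithm.

\begin{lemma}\label{lem:step}
If $\psi$ is $\tau$-smooth on average, then it is differentiable, and for all $x$ and $v$,
\[
\E\psi\big(x+\ve{v}{\gamma}\gamma\big)\le\psi(x)+\ve{\nabla\psi(x)}{v}+2\tau|v|^2 .
\]
\end{lemma}
\begin{proof}
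Every mollification $\psi_\delta$ of $\psi$ satisfies \eqref{eq:avg}. Letting $t\to0$ and using Fatou's lemma gives $\tr\nabla^2\psi_\delta\le\tau$, so $\nabla^2\psi_\delta\preceq\tau I$. In the limit, $\frac\tau2|\cdot|^2-\psi$ is convex. Hence $\psi$ has a $\tau$-Lipschitz gradient.

For $v\neq0$ write $\gamma=\gamma_1v/|v|+\gamma_\perp$ with $\gamma_\perp\perp v$. Then $\ve v\gamma\gamma=\gamma_1^2v+|v|\gamma_1\gamma_\perp$. By \eqref{eq:mono} and \eqref{eq:avg}, the conditional expectation of $\psi(x+\ve v\gamma\gamma)$ given $\gamma_1$ is at most
\[
\psi(x+\gamma_1^2v)+\tfrac\tau2|v|^2\gamma_1^2\le\psi(x)+\gamma_1^2\ve{\nabla\psi(x)}{v}+\tfrac\tau2|v|^2(\gamma_1^4+\gamma_1^2).
\]
Now use $\E\gamma_1^2=1$ and $\E\gamma_1^4=3$.
\end{proof}

We need two sources of such functions. The second is the Gaussian smoothing of a support function, whose use as a potential in online learning is due to Abernethy, Lee, Sinha and Tewari \cite{ALST}.

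\begin{lemma}\label{lem:sources}
\begin{enumerate}
\item[(i)] If \eqref{eq:block} holds and $B_i$ is admissible, then $t\mapsto f(x+U_iB_it)$ is $1$-smooth on average for every $x$.
\item[(ii)] For a body $S$ and $\eta>0$, the function $\Phi(\theta)=\E h_S(\theta+\eta\gamma)$ is $(w(S)/\eta)$-smooth on average. Moreover, $\Phi\ge h_S$ and $\Phi(0)=\eta w(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Symmetric mollifications of $f$ satisfy \eqref{eq:block} and converge uniformly to $f$. For each of them, admissibility says that the Hessian of the restriction has trace at most $1$.

(ii) The function $\Phi$ is smooth and convex. Gaussian integration by parts gives
\[
\tr\nabla^2\Phi(\theta)=\eta^{-1}\E\ve{\gamma}{\nabla h_S(\theta+\eta\gamma)}\le w(S)/\eta,
\]
because $\nabla h_S$ takes values in $S$. The bound $\Phi\ge h_S$ is Jensen's inequality.
\end{proof}

\section{Directional Descent for Smooth Functions}\label{sec:smooth}

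We first bound the error for general potentials. The comparison point need not be a minimizer, which will matter in Section~\ref{sec:comp}. We write $\Phi_i^*$ for the convex conjugate.

\begin{lemma}\label{lem:master}
Let $f$ be convex and differentiable. Suppose that $t\mapsto f(x+U_iB_it)$ is $1$-smooth on average for all $x$ and $i$, and that $\Phi_i$ is $(p_i^2/32)$-smooth on average. Then for all $u\in\R^N$ and $k\ge1$,
\[
\E f(y_k)-f(u)\le\frac{2}{k(k+1)}\sum_{i=1}^n\Big[\Phi_i(0)+\Phi_i^*(B_i^{-1}u^{(i)})\Big].
\]
\end{lemma}
\begin{proof}
Let $A_k=k(k+1)/2$ and $\Omega_k=\sum_i\big[\Phi_i(\theta_k^{(i)})-\ve{\theta_k^{(i)}}{B_i^{-1}u^{(i)}}\big]$. Fix $k$ and write $a=k+1$, $x=x_{k+1}$ and $g_i=B_i^T\nabla_if(x)$. Then $\beta=\ve{g_i}{\gamma}$ and $A_{k+1}x=A_ky_k+az_k$. Let $\E_k$ be the expectation given the past.

Apply Lemma~\ref{lem:step} to the restriction of $f$ with $v=-g_i/4$, and to $\Phi_i$ with $v=-ag_i/p_i$. Averaging over $i$ gives
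\begin{align*}
\E_kf(y_{k+1})&\le f(x)-\tfrac18\sum_ip_i|g_i|^2,\\
\E_k\Omega_{k+1}&\le\Omega_k-a\ve{\nabla f(x)}{z_k-u}+\tfrac{a^2}{16}\sum_ip_i|g_i|^2 .
\end{align*}
By convexity,
\[
A_{k+1}f(x)-A_kf(y_k)-af(u)\le\ve{\nabla f(x)}{A_k(x-y_k)+a(x-u)}=a\ve{\nabla f(x)}{z_k-u}.
\]
Since $a^2\le2A_{k+1}$, the expectation of $A_k(f(y_k)-f(u))+\Omega_k$ is nonincreasing in $k$. It starts at $\sum_i\Phi_i(0)$, and $\Omega_k\ge-\sum_i\Phi_i^*(B_i^{-1}u^{(i)})$.
\end{proof}

\subsection{Arbitrary Block Norms}

Let $\Sigma_i$ maximize the determinant over the convex hull of $\{tt^T:L_i\|t\|_{(i)}^2\le1\}$, and let $B_i=\Sigma_i^{1/2}$. This is the optimal design of Kiefer and Wolfowitz \cite{KW}. For an $\ell_\infty$ block it gives $B_i=L_i^{-1/2}I$.

\begin{theorem}\label{thm:john}
Let $f$ be convex, satisfy \eqref{eq:block} for arbitrary block norms, and have a minimizer $x^*$. Run Algorithm~\ref{alg} with these bases and with $\Phi_i(\theta)=p_i^2|\theta|^2/(64N_i)$. Then
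\[
\E f(y_k)-f^*\le\frac{32}{k(k+1)}\sum_{i=1}^n\frac{N_i^2}{p_i^2}L_i\|(x_0-x^*)^{(i)}\|_{(i)}^2 .
\]
In particular, the choice $p_i=N_i/N$ gives $\E f(y_k)-f^*\le32N^2\|x_0-x^*\|_L^2/k^2$.
\end{theorem}
\begin{proof}
The matrix $\Sigma_i$ is the second moment of a random vector $\xi$ with $L_i\|\xi\|_{(i)}^2\le1$, so $B_i$ is admissible. The optimality condition for $\log\det$ reads $\ve{\Sigma_i^{-1}t}{t}\le N_i$ whenever $L_i\|t\|^2_{(i)}\le1$. Hence $|B_i^{-1}t|^2\le N_iL_i\|t\|_{(i)}^2$ for all $t$. Finally, $\tr\nabla^2\Phi_i=p_i^2/32$, $\Phi_i(0)=0$ and $\Phi_i^*(v)=16N_i|v|^2/p_i^2$. Apply Lemmas~\ref{lem:sources}(i) and~\ref{lem:master}.
\end{proof}

\subsection{Optimal Bases and Probabilities}

Knowledge of a set containing a solution lets us choose better potentials.

\begin{theorem}\label{thm:width}
Let $K=K_1\times\dots\times K_n$ with bodies $K_i\subset\R^{N_i}$. Let $f$ and the $B_i$ be as in Lemma~\ref{lem:master}; for example, let \eqref{eq:block} hold and each $B_i$ be admissible. Put $w_i=w(B_i^{-1}K_i)$ and $\Phi_i(\theta)=\E h_{B_i^{-1}K_i}(\theta+32w_ip_i^{-2}\gamma)$. Then for every $u\in K$,
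\[
\E f(y_k)-f(u)\le\frac{64}{k(k+1)}\sum_{i=1}^n\frac{w_i^2}{p_i^2}.
\]
Consequently, for every norm and every body, $\Comp(\epsilon)\le\lceil14\,\W/\sqrt\epsilon\rceil$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:sources}(ii), $\Phi_i$ is $(p_i^2/32)$-smooth on average, $\Phi_i(0)=32w_i^2/p_i^2$, and $\Phi_i^*\le0$ on $B_i^{-1}K_i$. Lemma~\ref{lem:master} gives the bound. For the last claim, treat $\R^N$ as one block, take $B$ optimal in \eqref{eq:W}, and use Markov's inequality.
\end{proof}

Confidence $1-\rho$ is obtained by keeping the best of $\lceil\log(1/\rho)\rceil$ independent runs.

For a product body, sampling one block at a time loses nothing. Let $\W_i$ be the quantity \eqref{eq:W} for $K_i$ and the norm $\sqrt{L_i}\|\cdot\|_{(i)}$.

\begin{theorem}\label{thm:sum}
For $K=K_1\times\dots\times K_n$ and $\|x\|=\sum_i\sqrt{L_i}\|x^{(i)}\|_{(i)}$ we have $\W^{2/3}=\sum_i\W_i^{2/3}$. With optimal $B_i$ and $p_i=(\W_i/\W)^{2/3}$, the bound of Theorem~\ref{thm:width} equals $64\W^2/(k(k+1))$.
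\end{theorem}
\begin{proof}
Let $\Hs_i$ be the set $\Hs$ for block $i$. The diagonal blocks of any $H\in\Hs$ lie in the sets $\Hs_i$. Conversely, $\Diag(H_1,\dots,H_n)\in\Hs$ whenever $H_i\in\Hs_i$ for all $i$.

By the first fact, $\Diag(\sqrt{p_i}B_i)$ is admissible for every positive probability vector $p$. Hence $\W\le\sum_i\W_i/\sqrt{p_i}$. Taking $p_i$ proportional to $\W_i^{2/3}$ gives $\W^{2/3}\le\sum_i\W_i^{2/3}$.

Now let $B$ be admissible, $\Sigma=BB^T$ and $p_i=\max_{H\in\Hs_i}\tr(H\Sigma_{ii})$. By the second fact, $\sum_ip_i\le1$. The matrix $(\Sigma_{ii}/p_i)^{1/2}$ is admissible for block $i$. Block $i$ of $B^{-T}\gamma$ has covariance $(\Sigma^{-1})_{ii}\succeq(\Sigma_{ii})^{-1}$. By \eqref{eq:mono} and H\"older's inequality,
\[
w(B^{-1}K)=\sum_i\E h_{K_i}\big((B^{-T}\gamma)^{(i)}\big)\ge\sum_i\frac{\W_i}{\sqrt{p_i}}\ge\Big(\sum_i\W_i^{2/3}\Big)^{3/2}.
\]
The last statement follows by substitution.
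\end{proof}

\section{Directional Descent for Composite Functions}\label{sec:comp}

In this section $f$ satisfies \eqref{eq:smooth} for some norm with dual norm $\|\cdot\|_*$, the function $\Psi$ is proper, closed and convex, and $F=f+\Psi$ has a minimizer $x^*\in K$. We use a smaller family of admissible bases:
\[
\V=\min\{w(B^{-1}K):\ B\text{ invertible},\ \E\|B\gamma\|^2\le1\}\ \ge\ \W .
\]
We replace $\Psi$ by an envelope in the manner of the method of multipliers \cite{Roc}. The usual quadratic penalty is replaced by a Gaussian smoothing of the norm.

\begin{lemma}\label{lem:halve}
Given $\Delta>0$ and $u_0$ with $F(u_0)-F^*\le\Delta$, and given $\nabla f(u_0)$, one can find with $\lceil400\V/\sqrt\Delta\rceil$ queries a point $u$ such that $F(u)-F^*\le\Delta/2$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
Let $\lambda=\nabla f(u_0)$ and $\lambda^*=\nabla f(x^*)$. The functions
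\[
f_*(x)=f(x)-f(x^*)-\ve{\lambda^*}{x-x^*},\qquad\Psi_*(x)=\Psi(x)-\Psi(x^*)+\ve{\lambda^*}{x-x^*}
\]
are nonnegative, and their sum is $F-F^*$. Minimizing \eqref{eq:smooth} for $f_*$ over $y$ gives $\|\nabla f_*(x)\|_*^2\le2f_*(x)$. It follows that
\begin{equation}\label{eq:two}
\|\lambda-\lambda^*\|_*\le\sqrt{2\Delta},\qquad f_*(u)\le2f_*(x)+\|u-x\|^2\quad\text{for all }u,x .
\end{equation}
Let $B$ attain $\V$, let $\eta=\sqrt\Delta/48$, and define
\[
P(v)=3\sqrt\Delta\,\E\|v+\eta B\gamma\|,\qquad e(x)=\min_u\{\Psi(u)+\ve{\lambda}{u-x}+P(x-u)\}.
\]
Then $P(v)\ge3\sqrt\Delta\|v\|$ and $P(0)\le\Delta/16$. By \eqref{eq:two}, for all $x$ and $u$,
\begin{align}
f(x)+\Psi(u)+\ve\lambda{u-x}+P(x-u)-F^*&=f_*(x)+\Psi_*(u)+\ve{\lambda-\lambda^*}{u-x}+P(x-u)\notag\\
&\ge f_*(x)+\Psi_*(u)+\sqrt\Delta\,\|u-x\|.\label{eq:env}
\end{align}
So the minimum defining $e$ is attained, and $e$ is finite and convex.

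By Lemma~\ref{lem:sources}(ii), applied to the support function $t\mapsto\|Bt\|$, the function $P\circ B$ is $144$-smooth on average. So is $e\circ B$, as one sees by keeping the minimizer $u$ fixed in \eqref{eq:avg}. Hence $(f+e)\circ B$ is $145$-smooth on average. Since $e$ is known, a query to $f+e$ costs one query to $f$.

Apply Theorem~\ref{thm:width} to $f+e$ with one block, the basis $B/\sqrt{145}$ and the comparison point $x^*$. Note that $f(x^*)+e(x^*)\le F^*+P(0)$. After $k=\lceil400\V/\sqrt\Delta\rceil$ steps we obtain $x$ for which $\vartheta=f(x)+e(x)-F^*\ge0$ satisfies
\[
\E\vartheta\le P(0)+64\cdot145\,\V^2/k^2\le\Delta/8 .
\]
Thus $\vartheta\le\Delta/4$ with probability at least $1/2$. In that event let $u$ attain $e(x)$. By \eqref{eq:env}, $\|u-x\|\le\sqrt\Delta$. Then \eqref{eq:two} and \eqref{eq:env} give
\[
F(u)-F^*\le2f_*(x)+\sqrt\Delta\|u-x\|+\Psi_*(u)\le2\vartheta\le\Delta/2.\qedhere
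\]
\end{proof}

We use two classical facts from the geometry of normed spaces, the second of them in Section~\ref{sec:lower}. See \cite{FT} and \cite[Chapters 2 and 3]{Pis}. For every norm on $\R^N$:
\begin{itemize}
\item[(F1)] There is an invertible $B$ with $\E\|B\gamma\|^2\le1$ and $\E\|B^{-T}\gamma\|_*\le CN\log(2N)$.
\item[(F2)] If $\xi:\R^N\to\R^N$ is bounded and measurable and $A=\E[\xi(\gamma)\gamma^T]$, then
\[
(\E\|A\gamma\|^2)^{1/2}\le C\log(2N)\,(\E\|\xi(\gamma)\|^2)^{1/2}.
\]
\end{itemize}
Fact (F2) is Pisier's bound on the $K$-convexity constant.

\begin{theorem}\label{thm:comp}
Under the assumptions of this section, let $0<\epsilon\le R^2$ and $0<\rho<1$. A point $u$ with $F(u)-F^*\le\epsilon$ can be found with probability at least $1-\rho$ using
\[
O\Big(\frac{\V}{\sqrt\epsilon}\log\frac2\rho+N\log\frac{2R^2}\epsilon\Big)
\]
queries. For every norm this is $O\big(N\log(2N)\,R\,\epsilon^{-1/2}\log(2/\rho)\big)$.
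\end{theorem}
\begin{proof}
Start from a minimizer of $\ve{\nabla f(0)}{u}+\frac12\|u\|^2+\Psi(u)$. By \eqref{eq:smooth} and convexity, its error is at most $R^2/2$.

For $j=\lceil\log_2(R^2/\epsilon)\rceil,\dots,1$, put $\Delta=2^j\epsilon$ and compute the gradient at the current point. Apply Lemma~\ref{lem:halve} independently $j+\lceil\log_2(1/\rho)\rceil$ times, and keep the point with the least value of $F$. If the earlier stages succeeded, stage $j$ fails with probability at most $2^{-j}\rho$. After a failure the envelope may be undefined, in which case the method stops.

Since $\Delta\le2R^2\le\pi\V^2$, stage $j$ costs $N+O\big((j+\log(2/\rho))2^{-j/2}\V/\sqrt\epsilon\big)$ queries. Summing over $j$ gives the first bound. The second follows from (F1), which gives $\V\le CRN\log(2N)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We return to $\Psi\equiv0$. We first prove a lower bound for Euclidean quadratics. We then show that every norm and body contain a Euclidean problem almost as hard as $\W$ predicts.

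\subsection{Euclidean Quadratics}

The hard instances are random matrices whose spectrum reaches down to zero. Braverman, Hazan, Simchowitz and Woodworth \cite{BHSW} used such matrices to bound the number of full matrix-vector products. For scalar queries we argue by integration by parts.

Let $X_1,\dots,X_\nu$ be independent symmetric $b\times b$ matrices, each with density proportional to $\det(X)^2\det(I-X)^2$ on $\{0\prec X\prec I\}$. Restrict the joint density to an affine subspace that meets this domain, and normalize it. Let $V=(V_j)$ be a vector field parallel to the subspace and smooth up to the boundary. The density vanishes on the boundary, so the divergence theorem gives
\begin{equation}\label{eq:ibp}
\E\Big[\Div V+2\sum_j\tr\big(V_j(X_j^{-1}-(I-X_j)^{-1})\big)\Big]=0,
\end{equation}
where the divergence is taken within the subspace.

\begin{lemma}\label{lem:spec}
Let $X=X_1$ and $T_t=\tr(b^2X+tI)^{-1}$. Then $\E T_0^2\le100$, and $\E T_t^2\le10/t$ for $t>0$.
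\end{lemma}
\begin{proof}
Use \eqref{eq:ibp} with $\nu=1$ on the whole space, whose dimension is $D=b(b+1)/2\le b^2$. Let $\lambda_k$ be the eigenvalues of $X$, and let $S=\tr(X+\eta I)^{-1}$ with $\eta>0$.

First take $V=X(I-X)(X+\eta I)^{-1}=-X+(1+\eta)I-\eta(1+\eta)(X+\eta I)^{-1}$. Then
\[
\Div V=-D+\eta(1+\eta)\sum_{k\le l}\frac1{(\lambda_k+\eta)(\lambda_l+\eta)}\ge-D+\tfrac\eta2S^2 .
\]
The other term in \eqref{eq:ibp} is $2\sum_k(1-2\lambda_k)/(\lambda_k+\eta)\ge-4b$. So $\E S^2\le10b^2/\eta$. Taking $\eta=t/b^2$ gives the second claim.

Next take $V=S\cdot(X-I/2)$. Then $\Div V\le DS+S^2/2$, and the other term is
\[
S\sum_k\Big(4-\frac1{\lambda_k}-\frac1{1-\lambda_k}\Big)\le4bS-S^2 .
\]
So $\E S^2\le10b^2\,\E S$, which gives $\E S^2\le100b^4$. Letting $\eta\to0$ gives the first claim.
\end{proof}

\begin{lemma}\label{lem:euclid}
Let $r^2\ge8\epsilon$. Suppose that a randomized method makes at most $q$ queries, and that it finds an $\epsilon$-solution with probability at least $3/5$ for every convex quadratic on $\R^m$ with Hessian $\preceq I$ and a minimizer of Euclidean norm at most $r$. Then $q\ge c\,m\min\{m,r/\sqrt\epsilon\}$.
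\end{lemma}
\begin{proof}
\emph{Step 1: $q\ge m/5$.} Consider $\frac12|x|^2-\ve vx$ with $v$ uniform on the sphere of radius $r$. Each query reveals one linear functional of $v$. Add one more functional, in the direction of the output. Given the answers so far, the law of $v$ is invariant under rotations that fix the directions already used. So the projection of $v$ on the span of the $q+1$ directions has expected squared norm at most $(q+1)r^2/m$. On success the output is within $r/2$ of $v$, and this squared norm is at least $3r^2/4$. Hence $q+1\ge9m/20$. Also $q\ge1$, because no point serves both $v$ and $-v$.

\emph{Step 2: a linear solver.} Let $\chi=r^2/(4\epsilon)\ge2$, and let $\phi$ be a quadratic with Hessian between $I$ and $\chi I$. Suppose that $x$ has error at most $\Delta$, and put $\omega=\sqrt{2\Delta}/r$. The function $u\mapsto\phi(x+\omega u)/(\chi\omega^2)$ satisfies the hypothesis, and an $\epsilon$-solution for it has error at most $\Delta/2$ for $\phi$. By repeating, comparing values and restarting, for each $\delta\in(0,1)$ we can reduce the error from $\Delta$ to $\delta^2\Delta$ with probability at least $1-\delta$. This takes at most $C_\delta q$ queries, where $C_\delta$ depends only on $\delta$.

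\emph{Step 3: a few solves locate the edges of the spectrum.} Let $b=\min\{m,\lfloor\sqrt{\chi-1}\rfloor\}$ and $\nu=\lfloor m/b\rfloor$. Since $\nu b^2\ge mb/2$, it suffices to prove that $q\ge c\nu b^2$. Draw $X_1,\dots,X_\nu$ as above. Put $G_j=(I+b^2X_j)^{-1}$ and $G=\Diag(G_j)$. Any leftover coordinates get an identity Hessian and no linear term.

Draw independent standard Gaussian vectors $v^1,\dots,v^s\in\R^{\nu b}$. The quadratic $\frac12\ve{G^{-1}x}{x}-\ve{v^l}{x}$ has minimizer $y^l=Gv^l$. Its error at $0$ has expectation $\frac\nu2\E T_1\le2\nu$. Apply Step 2 with $\Delta=2\nu/\delta$. With probability at least $1-2s\delta$, the outputs satisfy $|\hat y^l-y^l|^2\le4\delta\nu$ for all $l$.

Let $\Pi_j$ be the orthogonal projector onto the orthogonal complement of the blocks $\hat y^1_j,\dots,\hat y^s_j$ in $\R^b$, and let $\alpha_j=\|G_j\Pi_j\|_{\mathrm{op}}^2\le1$. For a unit vector $\pi$ in the range of $\Pi_j$ we have $\ve{\pi}{y_j^l}=\ve\pi{y_j^l-\hat y_j^l}$. Therefore
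\[
\alpha_j\le\Big\|G_j^2-\frac1s\sum_ly_j^l(y_j^l)^T\Big\|_F+\frac1s\sum_l|y_j^l-\hat y_j^l|^2 .
\]
The first term has second moment at most $\E|y_j^1|^4/s\le3\E T_1^2/s\le30/s$. Hence
\[
\bar\alpha:=\frac1\nu\sum_j\E\alpha_j\le\sqrt{30/s}+4\delta+2s\delta .
\]
Let $e$ be a unit eigenvector of $b^2X_j$ with eigenvalue $\lambda$. Then $|\Pi_je|^2\le|\Pi_je|\le(1+\lambda)\sqrt{\alpha_j}$. Treating $\lambda\le t$ and $\lambda>t$ separately, we get
\[
\frac{|\Pi_je|^2}{\lambda}\le\frac{(1+t)\sqrt{\alpha_j}}\lambda+\frac2{\lambda+t}.
\]
Sum over an orthonormal eigenbasis and over $j$. Lemma~\ref{lem:spec} and the Cauchy--Schwarz inequality give
\[
\sum_j\E\tr(\Pi_jX_j^{-1})\le\nu b^2\Big(10(1+t)\sqrt{\bar\alpha}+2\sqrt{10/t}\Big)\le\frac{\nu b^2}{16},
\]
if we choose first $t$, then $s$, and then $\delta$ as suitable absolute constants.

The matrices $I-X_j$ have the same law as the $X_j$. The same procedure applied to them gives projectors $\Pi_j'$ with $\sum_j\E\tr(\Pi_j'(I-X_j)^{-1})\le\nu b^2/16$.

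\emph{Step 4: counting dimensions.} Fix the Gaussian vectors and the random choices of the method. Every query so far is an affine functional of $X=(X_j)$, determined by the earlier answers. With at most $2sm$ further functionals, reveal $X_j(I-\Pi_j)$ and $X_j(I-\Pi'_j)$ for all $j$. By Step 1, the total number $q'$ of functionals is at most $Cq$.

By induction on the queries and Fubini's theorem, the conditional law of $X$ given all the answers is its original density restricted to an affine subspace $\mathcal A$. This subspace has dimension at least $\nu b^2/2-q'$. Let $\bar X$ be the conditional mean. The field $V=X-\bar X$ has divergence $\dim\mathcal A$, so \eqref{eq:ibp} gives
\[
\dim\mathcal A=2\sum_j\E\Big[\tr\big((\bar X_j-X_j)X_j^{-1}\big)+\tr\big((X_j-\bar X_j)(I-X_j)^{-1}\big)\ \Big|\ \text{answers}\Big].
\]
The symmetric matrix $\bar X_j-X_j$ has norm at most $1$, and it vanishes on the kernels of $\Pi_j$ and $\Pi'_j$. Hence $\bar X_j-X_j\preceq\Pi_j$ and $X_j-\bar X_j\preceq\Pi_j'$. Taking full expectations and using Step 3, we get $\nu b^2/2-Cq\le\nu b^2/4$.
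\end{proof}

\subsection{Arbitrary Norms and Bodies}

Let $\Gamma$ be the group of linear maps that preserve both $K$ and $\|\cdot\|$. Let $d$ be the least dimension of a nonzero $\Gamma$-invariant subspace. Without symmetry we may have $d=1$. Put $\ell(A)=(\E\|A\gamma\|_K^2)^{1/2}$.

The next lemma links the upper and lower bounds. We maximize a measure of hardness over pairs consisting of a Hessian and a Gaussian law for the solution. The optimality conditions then produce a good basis for the algorithm. This is a variant of Lewis's extremal argument \cite{Lew}, with two variables and a different functional.

\begin{lemma}\label{lem:lewis}
There are $H\in\Hs$, an invertible $A$ with $\ell(A)\le1$, and an integer $m$ with $d\le m\le N$, such that the eigenvalues $\sigma_1^2\ge\dots\ge\sigma_N^2$ of $A^THA$ satisfy
\[
m^{3/2}\sigma_m\ge c\,\W/\log^{5/2}(2N).
\]
\end{lemma}
\begin{proof}
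The statement is invariant under linear changes of variables, and $\Gamma$ is compact. So we may assume that $\Gamma$ consists of orthogonal maps. Fix $\delta>0$. Among all $H\in\Hs$ and $A$ with $\ell(A)\le1$ that commute with $\Gamma$, maximize
\[
3\tr M^{1/3}+\delta\log\det M,\qquad M=A^THA .
\]
The feasible set is compact and contains small multiples of the identity. So a maximizer exists, and it has $M\succ0$. Put $D=M^{1/3}+\delta I$ and $Z=\tr D$. The gradient of the objective with respect to $M$ is $M^{-1}D$. Since $A^TH=MA^{-1}$, the optimality conditions in $H$ and in $A$ are
\begin{align}
\tr(M^{-1}DA^TH'A)&\le Z\qquad\text{for }H'\in\Hs,\label{eq:optH}\\
\tr(DA^{-1}A')&\le Z\qquad\text{for }\ell(A')\le1.\label{eq:optA}
\end{align}
At first these hold only for $H'$ and $A'$ that commute with $\Gamma$. Averaging $H'$ or $A'$ over conjugation by $\Gamma$ preserves both feasibility and the left-hand sides. So they hold in general.

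Let $B=Z^{-1/2}AM^{-1/2}D^{1/2}$. By \eqref{eq:optH}, $B$ is admissible. Its inverse is
\[
B^{-1}=Z^{1/2}\,(D^{-3/2}M^{1/2})\,DA^{-1}.
\]
The middle factor is a contraction, so \eqref{eq:mono} gives $\W\le Z^{1/2}w(DA^{-1}K)$. To bound this width, choose a measurable $\xi(\gamma)\in K$ that maximizes $\ve{\gamma}{DA^{-1}\xi}$, and let $A'=\E[\xi(\gamma)\gamma^T]$. By (F2) for the norm $\|\cdot\|_K$, we have $\ell(A')\le C\log(2N)$. By \eqref{eq:optA},
\[
w(DA^{-1}K)=\tr(DA^{-1}A')\le C\log(2N)\,Z .
\]
Thus $\W\le C\log(2N)Z^{3/2}$, where $Z=\sum_j\sigma_j^{2/3}+\delta N$. If $\delta$ was chosen small enough in terms of $\W$ and $N$, then
\[
\sum_j\sigma_j^{2/3}\ge c\,(\W/\log(2N))^{2/3}.
\]
Let $m$ maximize $j\sigma_j^{2/3}$ over $j$. The sum is at most $(1+\log N)\,m\sigma_m^{2/3}$, which proves the inequality. The top eigenspace of $M$ is $\Gamma$-invariant, so $\sigma_1=\dots=\sigma_d$ and $m\ge d$.
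\end{proof}

\begin{theorem}\label{thm:lower}
Fix any norm and any body in $\R^N$, and put $Q=\W/(\sqrt\epsilon\log^{5/2}(2N))$. There is an integer $m\in[d,N]$, independent of $\epsilon$, for which the following hold, even if $f$ is restricted to be quadratic.
\begin{enumerate}
\item[(i)] If $Q\ge Cm$, then $\Comp(\epsilon)\ge c\min\{Q,m^2\}$.
\item[(ii)] If $Q\ge CN$ and $R^2/\epsilon\le N$, then $\Comp(\epsilon)\ge cQ$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $H$, $A$ and $m$ from Lemma~\ref{lem:lewis}. Let the columns of $V$ be orthonormal eigenvectors for the $m$ largest eigenvalues of $A^THA$. Put
\[
J=AV\Diag(\sigma_1,\dots,\sigma_m)^{-1},\qquad T=J^TH,\qquad r=\sqrt m\,\sigma_m/10 .
\]
Then $TJ=I$. So $H^{1/2}J$ has orthonormal columns, and $T^TT\preceq H$. Also $JJ^T\preceq\sigma_m^{-2}AA^T$, so $\ell(J)\le1/\sigma_m$ by \eqref{eq:mono}.

Let $\phi$ be a convex quadratic on $\R^m$ with Hessian $\preceq I$ and a minimizer $u^*$ with $|u^*|\le r$. Draw a uniformly random orthogonal matrix $O$ and set $f(x)=\phi(OTx)$. Then $f$ satisfies \eqref{eq:smooth}, has the same minimum value as $\phi$, and is minimized at $x^*=JO^Tu^*$. Moreover,
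\[
\E\|x^*\|_K^2=|u^*|^2\ell(J)^2/m\le1/100 .
\]
So $x^*\in K$ with probability at least $0.99$. A query to $f$ is a query to $\phi$. A method with $\Comp(\epsilon)$ queries therefore yields an $\epsilon$-solution for $\phi$ with probability at least $0.66$.

Put $k=r/\sqrt\epsilon$. Lemma~\ref{lem:lewis} says that $mk\ge cQ$. If $Q\ge Cm$ with $C$ large, then $k^2\ge8$, and Lemma~\ref{lem:euclid} gives $\Comp(\epsilon)\ge c\min\{mk,m^2\}$. This proves (i).

For (ii), note that $m\sigma_m^2\le\tr(A^THA)\le\E\|A\gamma\|^2\le R^2\ell(A)^2\le R^2$. Hence $k^2\le R^2/\epsilon\le N$. If $Q\ge CN$ with $C$ large, then $N\le mk$. So $k\le m$, and the minimum above is $mk$.
\end{proof}

\begin{corollary}\label{cor:main}
For every norm and every body in $\R^N$, with $Q$ as above, the following hold.
\begin{enumerate}
\item[(a)] $c\,\W/\log^{5/2}(2N)\le\sup_{\epsilon>0}\sqrt\epsilon\,\Comp(\epsilon)\le C\,\W$.
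\item[(b)] If $R^2/\epsilon\le N$, then $c(N+Q)\le N+\Comp(\epsilon)\le C(N+\W/\sqrt\epsilon)$.
\item[(c)] If $d=N$, then for all $0<\epsilon\le R^2$,
\[
c\,(N+\min\{Q,N^2\})\le N+\Comp(\epsilon)\le C\Big(N+\min\Big\{\frac{\W}{\sqrt\epsilon},\,N^2\log\frac{2R^2}\epsilon\Big\}\Big).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
For $\epsilon\ge R^2/2$ the origin is an $\epsilon$-solution. Since $R\le\sqrt{\pi/2}\,\W$, Theorem~\ref{thm:width} therefore gives $\Comp(\epsilon)\le C\W/\sqrt\epsilon$ for all $\epsilon$. On $K$ we have $f-f^*\le2R^2$, so the center of gravity method \cite{NY} needs $O(N\log(2R^2/\epsilon))$ gradients and values. This proves the upper bounds.

For the lower bound in (a), apply Theorem~\ref{thm:lower}(i) with $\epsilon$ chosen so that $Q=Cm$. The lower bounds in (b) and (c) are trivial if $Q<CN$. Otherwise they are parts (ii) and (i) of the theorem.
\end{proof}

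If there are $n$ blocks with identical norms, constants and bodies, then $\Gamma$ contains the signed permutations of the blocks, and so $d\ge n$. The block method of Theorem~\ref{thm:sum} is then optimal up to $O(\log^{5/2}(2N))$ throughout the range $CN\le Q\le n^2$, whatever the common norm is.

\section{Comparison of Methods with Complexity Guarantees}\label{sec:compare}

\subsection{Smooth case ($\Psi=0$)}

Table~\ref{T:1} gives $\W$ when $K$ is the unit ball of a classical norm. In each row there is a number $\mu$ with $\mu I\in\Hs$, and a random vector $\xi$ with $\E\xi\xi^T=I$ and $\|\xi\|^2=\mu N$. In the order of the rows, $\xi$ is a scaled random coordinate vector, a vector of random signs, a scaled random orthogonal matrix and a scaled random matrix unit.

It follows that $(\mu N)^{-1/2}I$ is admissible, and that every admissible $B$ has $|\det B|^{1/N}\le(\mu N)^{-1/2}$. Let $\vrad(K)$ be the radius of the Euclidean ball with the same volume as $K$. Urysohn's inequality $w(S)\ge c\sqrt N\vrad(S)$ then gives
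\[
c\,N\sqrt\mu\,\vrad(K)\le\W\le\sqrt{\mu N}\,w(K).
\]
For these balls, $w(K)$ and $\sqrt N\vrad(K)$ both agree with the third column up to a factor $O(\sqrt{\log(2N)})$; see \cite{Pis,SR}. In each row $d=N$, so Corollary~\ref{cor:main}(c) applies. Up to logarithms and one pass, the complexity is the smaller of $N^2$ and the fourth column.

\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{|l||c|c|c|c|}
\hline
Norm & $\mu$ & $w(K)$ & $\W/\sqrt\epsilon$ & $N\times$ classical gradient count\\
\hline\hline
$\ell_p$, $1\le p\le2$ & $1$ & $N^{1-1/p}$ & $N^{3/2-1/p}\sqrt\kappa$ & $N\sqrt\kappa$\\
$\ell_p$, $2\le p\le\infty$ & $N^{2/p-1}$ & $N^{1-1/p}$ & $N\sqrt\kappa$ & $N\kappa^{p/(p+2)}$\\
spectral, square matrices & $N^{-1/2}$ & $N^{3/4}$ & $N\sqrt\kappa$ & $N\kappa$\\
nuclear, square matrices & $1$ & $N^{1/4}$ & $N^{3/4}\sqrt\kappa$ & $N\sqrt\kappa$\\
\hline
\end{tabular}
\caption{Query counts up to logarithms, with $\kappa=LR^2/\epsilon$ in the usual normalization. The last column charges $N$ queries per gradient at the large-scale rates of \cite{GN}.}\label{T:1}
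\end{table}

For general block norms, the method of \cite{RT} with uniform probabilities needs $O(\mathcal R_L^2/\epsilon)$ passes in expectation, where $\mathcal R_L\ge\|x_0-x^*\|_L$ is the radius of the level set. Theorem~\ref{thm:john} needs $O(\|x_0-x^*\|_L/\sqrt\epsilon)$ passes.

\subsection{Nonsmooth case ($\Psi\neq0$)}

Theorem~\ref{thm:comp} covers the minimization of an $\ell_\infty$-smooth function over a cube, which is the setting of the lower bound in \cite{GN}. At $\kappa=N$, that bound forces a deterministic gradient method to read about $N^2$ numbers. Theorem~\ref{thm:comp} reads $O(N^{3/2}\log N)$. The two results are consistent, since our method queries at many more points.

The composite results of \cite{RT} are of a different kind. They need Euclidean blocks and a separable $\Psi$, but they measure distance in $\|\cdot\|_L$, which can be smaller than the norm in \eqref{eq:smooth} by a factor $\sqrt n$. We leave open whether the rate of Theorem~\ref{thm:john} extends to a block-separable $\Psi$ with arbitrary block norms.

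\end{document}
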